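\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\overline{\Pi}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\par\smallskip}

\begin{document}

\title{\bf\Large Skewness, kurtosis and the optimal dividend barrier in a dual model with random return on investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ \ \ We ask whether a dividend-paying company benefits from right-skewed gains when the mean and variance of its cash flow are fixed. The company has compound Poisson gains and a nondegenerate Brownian risk. It invests its surplus in an imperfectly correlated asset with mean return $r\ge0$ and volatility $\sigma_R$, and discounts at a rate $\delta>r$. Skewness and kurtosis are understood as the convex orders of degree three and four. There are two different sharp thresholds. The optimal value of the dividends until ruin is nondecreasing in skewness for all companies if and only if $\delta\ge 2r+\sigma_R^2$. The optimal barrier is nonincreasing in skewness for all companies if and only if $(r-\sigma_R^2/2)^2+2\delta\sigma_R^2\ge\sigma_R^4$. Under the first condition the barrier is also nondecreasing in kurtosis, although the value is never monotone in kurtosis. At degree five and above, neither is monotone. The proofs use fractional derivatives. Under the first condition we also find the sign of the error in the barrier made by the diffusion approximation and, for log-convex or log-concave gain densities, by the De Vylder approximation.

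\medskip
\noindent{\it Key words and phrases}. Barrier strategy, dual model, fractional derivative, higher-order convex order, return on investment, stochastic control.

\section{\normalsize INTRODUCTION}

In the dual risk model, a company spends continuously and earns in jumps. Avanzi et al.\ \cite{AGS} computed the best dividend barrier in this model, Avanzi and Gerber \cite{AG} added a diffusion term, and Avanzi et al.\ \cite{ASW} allowed capital injections. Bayraktar et al.\ \cite{BKY} proved that barriers are optimal for spectrally positive L\'evy processes and expressed them through scale functions; see Ekstr\"om and Lu \cite{EL} for a fixed point approach. Yin and Yuen \cite{YY} let the company invest its surplus in a geometric Brownian motion correlated with its cash flow. They treated arbitrary gain distributions and obtained closed forms in two special cases. Less is known about how the solution depends on the gain distribution. Gerber et al.\ \cite{GSS} and, for the dual model, Gerber and Smith \cite{GS} approximated the optimal barrier from the first few moments and tested the approximations numerically. Cohen and Young \cite{CY} found a convergence rate for the diffusion approximation of the dividend problem in the Cram\'er--Lundberg model. A standard argument based on the concavity of the value function shows that a mean-preserving spread of the gains is harmful. It says nothing about two cash flows with the same mean and variance.

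In this paper we compare such cash flows in the model of \cite{YY}. Is the company with the more right-skewed gains worth more, and does it keep a smaller reserve? Let $r$ and $\sigma_R$ be the mean and the volatility of the return, and let $\delta$ be the discount rate. We assume that $0\le r<\delta$ and that the cash flow has a Brownian part which is not perfectly correlated with the return. The answers are governed by the condition
\begin{equation}\label{A}
\delta\ge 2r+\sigma_R^2
\end{equation}
and the weaker condition
\begin{equation}\label{B}
\big(r-\tfrac12\sigma_R^2\big)^2+2\delta\sigma_R^2\ge\sigma_R^4 .
\end{equation}
The following table, which is Theorem \ref{main}, shows when a comparison holds for every pair of companies in the problem without capital injections.
\begin{center}
\begin{tabular}{l|l|l}
degree of the convex order & optimal value & optimal barrier\\ \hline
3 (skewness) & nondecreasing iff \eqref{A} & nonincreasing iff \eqref{B}\\
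4 (kurtosis) & never monotone & nondecreasing if \eqref{A}\\
5 or more & never monotone & never monotone
\end{tabular}
\end{center}
For kurtosis, we show that \eqref{A} is also necessary when $r=0$ or $\sigma_R=0$; otherwise we prove a weaker necessary condition. Under \eqref{A}, the skewness comparisons hold with capital injections as well.

A lower optimal barrier is equivalent to a higher value at large surplus. Hence, when \eqref{B} holds and \eqref{A} fails, skewness never harms a company with enough capital, but it does harm some companies with less. This happens, for instance, when $\delta=0.05$, $r=0.03$ and $\sigma_R=0.2$. As far as we know, these results are new, and the kurtosis comparison is new even without investment.

The sufficiency of \eqref{A} for the value rests on two familiar ideas. A positive third derivative, called prudence by Kimball \cite{Ki}, expresses a preference for skewness, and two processes can be compared by applying the difference of their generators to a value function of known shape; see Bergenthum and R\"uschendorf \cite{BR}. The barrier comparisons hold even when the value function does not have the required shape. To prove them, we write the difference of two resolvents as a product and distribute the derivatives between its factors in fractional amounts. This is possible because a fractional derivative carries the generator into an operator of the same form. For differential equations of hypergeometric type, that fact is the classical Euler transformation; see Ince \cite{In}.

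Section 2 describes the model and the orders. Section 3 develops the operator calculus and derives the optimal strategies from it. The comparisons are proved in Section 4, and the converse statements in Section 5.

\section{\normalsize Problem formulation}

The cash flow and the return on investment are
$$P_t=-pt+\sigma_pW_{p,t}+\sum_{i=1}^{N_t}X_i,\qquad R_t=rt+\sigma_RW_{R,t}.$$
Here $W_p$ and $W_R$ are standard Brownian motions with correlation $\rho$. The sum is an independent compound Poisson process with intensity $\lambda$ and gain distribution $F$ on $(0,\infty)$. Write $\Pi=\lambda F$ and $\bP(z)=\Pi(z,\infty)$. We call $\cC=(p,\sigma_p,\rho,\Pi)$ a {\it company}. The {\it market} $(r,\sigma_R,\delta)$ is common to all companies. Throughout,
\begin{equation}\label{stand}
\begin{gathered}
r\ge0,\qquad \sigma_R\ge0,\qquad \eps:=\delta-r>0,\\
\sigma_p>0,\qquad |\rho|<1,\qquad \mu:=\int z\,\Pi(dz)-p\in(0,\infty).
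\end{gathered}
\end{equation}
We allow $p\le0$ and $\Pi=0$, so that diffusion approximations are companies too.

A strategy $\xi=(L,G)$ consists of the cumulative dividends and the cumulative capital injections. Both are adapted, nondecreasing, right-continuous and zero at time $0-$, and $\E\int e^{-\delta t}dG_t<\infty$. The surplus satisfies
$$dU_t=dP_t+U_{t-}dR_t-dL_t+dG_t,\qquad U_{0-}=x\ge0,$$
and a jump of $L$ may not leave it negative. With $\tau=\inf\{t\ge0:U_t<0\}$, the performance of $\xi$ is
$$V(x;\xi)=\E_x\int_{[0,\tau]}e^{-\delta t}(\alpha\,dL_t-\beta\,dG_t),$$
where $0<\alpha\le1\le\beta$ and $\alpha<\beta$. Following \cite{YY}, we write $V_d$, $V_c$ and $V_*$ for the supremum over the strategies with $G\equiv0$, over those with $\tau=\infty$, and over all strategies.

Put $a(x)=\sigma_p^2+2\rho\sigma_p\sigma_Rx+\sigma_R^2x^2$, which is positive on $\R$. The generator of the uncontrolled surplus, minus $\delta$, is
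$$Af(x)=\tfrac12a(x)f''(x)+(rx-p)f'(x)+\int[f(x+z)-f(x)]\,\Pi(dz)-\delta f(x).$$

A tilde marks the objects of a second company. For an integer $k\ge3$, we write $\cC\preceq_k\tilde\cC$ if $\rho\sigma_p=\tilde\rho\tilde\sigma_p$, the first $k-1$ cumulants of $P_1$ and $\tilde P_1$ are finite and equal, and
\begin{equation}\label{Delta}
\Delta(u):=\frac1{(k-1)!}\int(z-u)_+^{k-1}\,(\tilde\Pi-\Pi)(dz)\ge0,\qquad u\ge0.
\end{equation}
The first requirement fixes the covariance with the market. The cumulants are $\mu$, $\sigma_p^2+\int z^2\Pi(dz)$, and $\int z^j\Pi(dz)$ for $j\ge3$. If the companies differ only in their gain distributions, then $\preceq_k$ is the $k$-convex order of $F$ and $\tilde F$; see Denuit et al.\ \cite{DLS}. We say that $\tilde\cC$ has more skewness when $k=3$, and more kurtosis when $k=4$.

For a locally bounded function $\psi$, let $K_\psi f(x)=\int_0^\infty\psi(z)f(x+z)\,dz$. If $\cC\preceq_k\tilde\cC$, then Taylor's formula gives
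\begin{equation}\label{diff}
(\tilde A-A)f=K_\Delta f^{(k)}
\end{equation}
whenever $f^{(k-1)}$ is locally Lipschitz and $f^{(k)}$ vanishes near $+\infty$.

Finally, define
$$\kappa(s)=rs+\tfrac12\sigma_R^2s(s-1),\qquad \delta_s=\delta-\kappa(s),\qquad \Theta=\{s\in\R:\delta_s\ge0\}.$$
The $s$th moment of the asset price grows at the exponential rate $\kappa(s)$. The set $\Theta$ is a closed interval whose interior contains $[0,1]$. Condition \eqref{A} says that $2\in\Theta$. Condition \eqref{B} says that $\Theta$ has length at least $2$.

\section{\normalsize Optimal barriers and fractional derivatives}

The optimality of barrier strategies in this model is the subject of \cite{YY}. We include a proof because we need a particular representation of the solution, and because the assumption $r<\delta$ is not stated there. (If $r>\delta$ and $f$ is eventually affine with slope $\alpha$, then $Af>0$ at large surplus, so $f$ cannot solve the HJB equation.) Lemmas \ref{inter}--\ref{lemq} do not use the sign of $\mu$.

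\head{3.1 An intertwining relation}

Let $\cD$ be the space of smooth functions on $\R$ that vanish near $+\infty$. On $\cD$, put
$$Df=-f',\qquad I^sf(x)=\frac1{\Gamma(s)}\int_0^\infty z^{s-1}f(x+z)\,dz\quad(s>0).$$
The Weyl integrals $I^s$ form a semigroup, and $I=I^1$ is the inverse of $D$. They therefore extend to a group $(I^s)_{s\in\R}$ of bijections of $\cD$, and we write $D^s=I^{-s}$. These operators commute with translations and with every $K_\psi$.

We say that an operator $S$ on $\cD$ has {\it kernel} $S(x,b)$ if $Sh(x)=\int_x^\infty S(x,b)h(b)\,db$ and $S(x,b)$ is continuous on $\{x\le b\}$. Kernels are set to zero for $x>b$. A kernel is unique, and it is nonnegative if and only if $S$ is {\it positive}, that is, maps nonnegative functions to nonnegative functions.

For $s\in\R$, let $p_s(x)=p-rx-\frac s2a'(x)$ and
$$A_sf(x)=\tfrac12a(x)f''(x)-p_s(x)f'(x)+\int[f(x+z)-f(x)]\,\Pi(dz)-\delta_sf(x).$$

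\begin{lemma}\label{inter}
For every real $s$, we have $D^sA=A_sD^s$ on $\cD$.
\end{lemma}
\begin{proof}
For $s>0$, the definition gives $I^s(xf)=xI^sf+sI^{s+1}f$. Applying $D$ shows that this identity for $s$ implies it for $s-1$, so it holds for all $s$. Using it once and twice, we obtain
\begin{align*}
D^s\big((p-rx)f\big)&=(p-rx)D^sf+rsD^{s-1}f,\\
D^s(af)&=aD^sf-sa'D^{s-1}f+s(s-1)\sigma_R^2D^{s-2}f.
\end{align*}
Replace $f$ by $Df$ in the first line and by $\frac12D^2f$ in the second, and add. The remaining terms of $A$ commute with $D^s$.
\end{proof}

Let $J_s=K_{\delta_s+\bP}$, and let $E_s$ be the operator with kernel
\begin{equation}\label{e}
e_s(x,b)=\frac2{a(b)}\exp\Big(-\int_x^b\frac{2p_s(u)}{a(u)}\,du\Big).
\end{equation}

\begin{lemma}\label{inverse}
Each $A_s$ is a bijection of $\cD$, and
\begin{equation}\label{series}
M_s:=DA_s^{-1}=\sum_{j\ge0}(E_sJ_s)^jE_s.
\end{equation}
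The operator $M_s$ has a kernel $m_s$, which is strictly positive on $\{x\le b\}$ if $s\in\Theta$. On $\{0\le x\le b\le\ell\}$, this kernel depends on $\Pi$ only through the restriction of $\bP$ to $[0,\ell]$, and it does so continuously in the supremum norm.
\end{lemma}
\begin{proof}
For $y\in\cD$, we have $A_sIy=-\frac12ay'+p_sy-J_sy$. The operator $E_s$ is the inverse of $y\mapsto-\frac12ay'+p_sy$. Thus $A_sIy=h$ is equivalent to the Volterra equation $y=E_sh+E_sJ_sy$. The kernel of $E_sJ_s$ is continuous. On a bounded triangle, the kernel of the $j$th term of \eqref{series} is therefore bounded by $C^{j+1}/j!$, where $C$ is uniform over bounded families of tails $\bP$. Hence the equation has a unique continuous solution vanishing near $+\infty$, given by the series. The solution is smooth, because $J_s$ preserves each class $C^n$ and $E_s$ gains one derivative. The remaining assertions can be read off term by term, since $J_s$ is positive when $\delta_s\ge0$.
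\end{proof}

The two lemmas give a family of factorizations of the same operator:
\begin{equation}\label{fact}
A^{-1}=I^{1+s}M_sD^s,\qquad s\in\R.
\end{equation}

\head{3.2 Construction of a candidate solution}

\begin{lemma}\label{lemq}
The operator $Q=A^{-1}I^2$ has a kernel $q$. The functions $q$, $q_x$ and $q_{xx}$ are continuous on $\R^2$, and $Aq(\cdot,b)(x)=(b-x)_+$. For $x<b$,
\begin{equation}\label{qder}
\begin{gathered}
-q_x(x,b)=\int_x^b(b-u)m_0(x,u)\,du,\qquad q_{xx}(x,b)=\int_x^bm_1(x,u)\,du,\\
-q_{xxx}(x,b)=m_2(x,b).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{fact} with $s=2$, we have $Q=I^3M_2$. Thus $q(x,b)=\frac12\int_x^b(u-x)^2m_2(u,b)\,du$ for $x\le b$, which gives the regularity and the last formula. The choices $s=0$ and $s=1$ give $DQ=M_0I^2$ and $D^2Q=M_1I$, and hence the other two. Finally, $Aq(\cdot,b)(x)$ is continuous in $b$ and is the kernel of $AQ=I^2$.
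\end{proof}

For $b>0$, define
\begin{equation}\label{v}
v_b(x)=x+\frac{\mu-\eps b}{\delta}-\eps q(x,b).
\end{equation}
Since $0,1\in\Theta$, this function is concave and of class $C^2$, and
\begin{equation}\label{vprop}
v_b'=1\ \text{ on }[b,\infty),\qquad Av_b(x)=-\eps(x-b)_+ .
\end{equation}
By \eqref{qder}, the functions $q(0,b)$ and $-q_x(0,b)$ increase strictly from $0$ to $\infty$ as $b$ does. So there are unique $b^*,B^*>0$ with
\begin{equation}\label{bstar}
b^*+\delta q(0,b^*)=\frac\mu\eps,\qquad 1-\eps q_x(0,B^*)=\frac\beta\alpha .
\end{equation}
These equations say that $v_{b^*}(0)=0$ and $\alpha v_{B^*}'(0)=\beta$. If $r=\sigma_R=0$, their left sides are the scale functions $\overline Z^{(\delta)}(b^*)$ and $Z^{(\delta)}(B^*)$, as in \cite{BKY}.

\head{3.3 Verification of optimality}

The barrier strategy at $b$ pays out any excess over $b$ and injects nothing. The double barrier strategy at $b$ also injects the least capital that keeps the surplus nonnegative.

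\begin{lemma}\label{ito}
Let $b>0$, and let $f\in C^2[0,\infty)$ satisfy $f'=1$ on $[b,\infty)$. Suppose either that $\xi$ is the barrier strategy at $b$ and $f(0)=0$, or that $\xi$ is the double barrier strategy at $b$ and $\alpha f'(0)=\beta$. Then
$$V(x;\xi)=\alpha f(x)+\alpha\,\E_x\int_0^\tau e^{-\delta t}Af(U_t)\,dt.$$
\end{lemma}
\begin{proof}
Apply It\^o's formula to $\alpha e^{-\delta t}f(U_t)$ up to time $t\wedge\tau$. The surplus stays in $[0,b]$ and the gains are integrable, so the local martingale terms are martingales. Dividends are paid only where $f'=1$, injections occur only at $0$, and $U_\tau=0$ if $\tau<\infty$. The same computation for a function that has slope $1$ at $0$ and is constant on $[b,\infty)$ shows that $\E\int e^{-\delta t}dG_t<\infty$. Now let $t\to\infty$.
\end{proof}

\begin{theorem}\label{opt}
We have $V_d=\alpha v_{b^*}$, $V_c=\alpha v_{B^*}$ and $V_*=\max(V_d,V_c)$. The first two values are attained by the barrier strategy at $b^*$ and the double barrier strategy at $B^*$. In particular,
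\begin{equation}\label{large}
V_d(x)=\alpha\Big(x+\frac{\mu-\eps b^*}\delta\Big),\qquad x\ge b^*,
\end{equation}
and the same relation holds between $V_c$ and $B^*$.
\end{theorem}
\begin{proof}
By Lemma \ref{ito} and \eqref{vprop}, the two strategies earn $\alpha v_{b^*}$ and $\alpha v_{B^*}$. For the upper bounds, take $b=b^*$, $B^*$ and $b^*\wedge B^*$ in the three problems, respectively. On $[0,\infty)$, we have $Av_b\le0$ and $v_b'\ge1$, and also $\alpha v_b'\le\beta$ in the last two problems. For any strategy of the relevant class, It\^o's formula along a localizing sequence $t_n\uparrow\infty$ gives
$$\E_x\int_{[0,t_n\wedge\tau]}e^{-\delta t}(\alpha\,dL_t-\beta\,dG_t)\le\alpha v_b(x)-\alpha v_b(0)\,\E_xe^{-\delta(t_n\wedge\tau)}.$$
In the first and third problems $v_b(0)\ge0$, and in the second $\tau=\infty$. Hence $V(x;\xi)\le\alpha v_b(x)$ in all three.
\end{proof}

\section{\normalsize Comparison of two companies}

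\head{4.1 Comparison of barriers}

By \eqref{bstar}, the barriers of two companies with the same $\mu$ are ordered once their kernels $q$ are ordered. The following identity has two free parameters.

\begin{lemma}\label{key}
If $\cC\preceq_k\tilde\cC$, then for all real $s$ and $t$,
\begin{equation}\label{keyeq}
\begin{split}
(-1)^{k+1}(\tilde Q-Q)&=A^{-1}K_\Delta D^k\tilde A^{-1}I^2\\
&=I^{1+s}\,M_s\,K_\Delta\,I^{t-s-k+1}\,\tilde M_t\,I^{2-t}.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
We have $\tilde A^{-1}-A^{-1}=-A^{-1}(\tilde A-A)\tilde A^{-1}$, and $\tilde A-A=(-1)^kK_\Delta D^k$ by \eqref{diff}. Factorize $A^{-1}$ and $\tilde A^{-1}$ by \eqref{fact}, with parameters $s$ and $t$, and move $D^s$ past $K_\Delta$.
\end{proof}

\begin{theorem}\label{barrier}
{\rm(i)} If \eqref{B} holds and $\cC\preceq_3\tilde\cC$, then $\tilde b^*\le b^*$.

{\rm(ii)} If \eqref{A} holds and $\cC\preceq_4\tilde\cC$, then $\tilde b^*\ge b^*$.
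\end{theorem}
\begin{proof}
All six factors in the last line of \eqref{keyeq} are positive provided that
\begin{equation}\label{st}
s,t\in\Theta\cap[-1,2],\qquad t-s\ge k-1.
\end{equation}
In that case $(-1)^{k+1}(\tilde q-q)\ge0$, and \eqref{bstar} gives $(-1)^k(\tilde b^*-b^*)\ge0$.

Under \eqref{B}, the interval $\Theta$ has length at least $2$ and contains $[0,1]$. Either it lies in $[-1,2]$, or it contains one of $[-1,1]$ and $[0,2]$. In each case \eqref{st} can be met with $k=3$. Under \eqref{A}, we have $\kappa(-1)=\sigma_R^2-r\le\kappa(2)\le\delta$. So for $k=4$ we may take $s=-1$ and $t=2$.
\end{proof}

\head{4.2 Comparison of value functions}

\begin{theorem}\label{value}
Let $\cC\preceq_3\tilde\cC$. Suppose that $v_b'''\ge0$ on $[0,b)$ for all $b>0$, which is the case under \eqref{A}. Then
$$V_d\le\tilde V_d,\qquad V_c\le\tilde V_c,\qquad V_*\le\tilde V_*,\qquad \tilde b^*\le b^*,\qquad\tilde B^*\le B^*.$$
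\end{theorem}
\begin{proof}
By \eqref{qder}, $v_b'''=\eps m_2(\cdot,b)$ on $[0,b)$, and this is positive if $2\in\Theta$. By \eqref{diff} and \eqref{vprop}, the hypothesis gives $\tilde Av_b=K_\Delta v_b'''\ge0$ on $[0,b]$. Apply Lemma \ref{ito} to $\tilde\cC$, with $f=v_{b^*}$ and with $f=v_{B^*}$. It shows that $\tilde\cC$ earns at least $V_d$ and $V_c$ by using the barriers of $\cC$. The other inequalities follow from Theorem \ref{opt}.
\end{proof}

\head{4.3 Two applications to moment approximations}

\noindent{\bf Example 4.1.}\ Suppose that $\sigma_0^2=\sigma_p^2+\int z^2\Pi(dz)$ is finite. The diffusion approximation of $\cC$ is $\cC_0=(-\mu,\sigma_0,\rho\sigma_p/\sigma_0,0)$, and $\cC_0\preceq_3\cC$. Under \eqref{B}, it overestimates $b^*$ (in the weak sense). Under \eqref{A}, it also overestimates $B^*$ and underestimates all three values.

If $\mu+\rho\sigma_p\sigma_R\ge0$, in particular if $\rho\ge0$, then these conclusions hold in every market. Indeed, for the company $\cC_0$, differentiating $Av_b=0$ gives
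$$\tfrac12a\,v_b'''=\eps v_b'-\big(\mu+\rho\sigma_p\sigma_R+(r+\sigma_R^2)x\big)v_b''>0\quad\text{on }[0,b),$$
so that Theorem \ref{value} applies.\hfill$\Box$

\medskip
\noindent{\bf Example 4.2.}\ Assume \eqref{A} and $0<\int z^3\Pi(dz)<\infty$. Keep $\mu$, $\sigma_p$, $\rho$, $\int z^2\Pi(dz)$ and $\int z^3\Pi(dz)$ fixed. Among the companies with these data there is one with gains of constant size, $\cC_1$, and one with exponential gains, $\cC_e$. The latter is the De Vylder approximation. With the obvious notation for their barriers,
$$b_1^*\le b^*\le b_0^*.$$
Moreover, $b_e^*\le b^*$ if $\Pi$ has a log-convex density on $(0,\infty)$, and $b_e^*\ge b^*$ if it has a log-concave density. For a mixture of exponential gains, the optimal barrier therefore lies between its De Vylder approximation and its diffusion approximation.

To see this, note that $\varphi_u(z)=(z-u)_+^3/z^2$ is convex for each $u\ge0$: it is $C^1$, and $\varphi_u''(z)=6u^2(z-u)_+/z^4$. Jensen's inequality for the measure $z^2\Pi(dz)$ then gives $\cC_1\preceq_4\cC$. For $\cC_e$ we use the cut criterion of Karlin and Novikoff \cite{KN}. Let $\pi$ and $\pi_e$ be the densities of $\Pi$ and $\Pi_e$. The signed measure $z^2(\pi-\pi_e)\,dz$ annihilates affine functions, so it is zero or changes sign at least twice. If it is nonzero and $\pi$ is log-convex, then $\{\pi<\pi_e\}$ is an interval, necessarily bounded. Subtracting from $\varphi_u$ the affine function that agrees with it at the two endpoints shows that $\int\varphi_uz^2(\pi-\pi_e)\,dz\ge0$. Hence $\cC_e\preceq_4\cC$. In the log-concave case $\{\pi>\pi_e\}$ is an interval, and the order is reversed. The claims follow from Theorem \ref{barrier} and Example 4.1.\hfill$\Box$

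\section{\normalsize Sharpness of the conditions}

We call two companies a {\it simple pair} if they have the same $p>0$, $\lambda>0$, $\sigma_p$ and $\rho$, and both have bounded gains. All our counterexamples are simple pairs.

\head{5.1 A first variation formula}

Fix $k\ge3$ and a nonnegative $\Delta\in C_c^\infty(0,\infty)$. Fix also {\it base data} $(p,\sigma_p,\rho,\Pi)$, where $\Pi$ has bounded support and $p>\int z\,\Pi(dz)$. The base data are unprofitable, and we shall make them profitable by adding a rare large gain. Form the operators of Section 3 from the base data, and put
\begin{equation}\label{T}
T=A^{-1}K_\Delta D^kA^{-1}I^2=I^{1+s}M_sK_\Delta I^{t-s-k+1}M_tI^{2-t},\qquad s,t\in\R.
\end{equation}
Integration by parts gives $K_\Delta D^j=K_{\Delta^{(j)}}$ for integers $j\ge0$. The choice $s=t=0$ therefore shows that $T$ has a kernel. By \eqref{qder}, for $x\le b$,
\begin{equation}\label{Z}
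Z(x,b):=1+\delta\,\partial_bq(x,b)=1+\delta\int_x^b\!\!\int_y^bm_0(y,u)\,du\,dy\ge1.
\end{equation}

\begin{lemma}\label{var}
Let $b>0$. For all small $\eta>0$ there is a simple pair $\cC_\eta\preceq_k\tilde\cC_\eta$, with the given $p$, $\sigma_p$ and $\rho$, such that $b^*_\eta=b$ and, as $\eta\downarrow0$,
\begin{align}
\frac{\tilde b^*_\eta-b^*_\eta}\eta&\to(-1)^k\,\delta\,\frac{T(0,b)}{Z(0,b)},\label{varb}\\
\frac{\tilde V_{d,\eta}(x)-V_{d,\eta}(x)}\eta&\to(-1)^{k+1}\alpha\eps\Big(T(0,b)\frac{Z(x,b)}{Z(0,b)}-T(x,b)\Big),\quad 0\le x<b.\label{varV}
\end{align}
\end{lemma}
\begin{proof}
Let $\tilde\nu$ and $\nu$ be the positive and negative parts of the measure $(-1)^k\Delta^{(k)}(z)\,dz$. Their moments of orders $0,\dots,k-1$ agree. Let $\cC_\eta$ and $\tilde\cC_\eta$ have the gain measures $\Pi+\eta\nu$ and $\Pi+\eta\tilde\nu$, each with an additional atom of mass $\eta$ at a point $z_\eta>b+1$. The function \eqref{Delta} of this pair is $\eta I^kD^k\Delta=\eta\Delta$.

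By Lemma \ref{inverse}, on the triangle $\{0\le x\le u\le b+1\}$ the kernels of both companies do not depend on $z_\eta$, and they converge uniformly to those of the base data. Choose $z_\eta$ so that the common mean equals $\eps(b+\delta q_\eta(0,b))$. This is positive, and it makes $b^*_\eta=b$. Since $p>\int z\,\Pi(dz)$, the product $\eta z_\eta$ has a positive limit. Hence $z_\eta>b+1$ for small $\eta$, as required.

By \eqref{keyeq} with $s=t=0$, we have $(\tilde q_\eta-q_\eta)/\eta\to(-1)^{k+1}T$ uniformly on the triangle. From \eqref{v} and \eqref{Z},
$$\frac{\tilde V_{d,\eta}(x)-V_{d,\eta}(x)}{\alpha\eps}=-\frac1\delta\int_b^{\tilde b^*_\eta}\tilde Z_\eta(x,u)\,du-(\tilde q_\eta-q_\eta)(x,b).$$
At $x=0$ the left side vanishes. As $\tilde Z_\eta\ge1$, this gives first $\tilde b_\eta^*-b=O(\eta)$ and then \eqref{varb}. Substituting back yields \eqref{varV}.
\end{proof}

From now on, unless stated otherwise, $\Delta\in C_c^\infty(0,1)$ and $\int\Delta(z)\,dz=1$.

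\head{5.2 Nearly perfect negative correlation}

\begin{proposition}\label{hedge}
If \eqref{B} fails, then there is a simple pair $\cC\preceq_3\tilde\cC$ with $\tilde b^*>b^*$.
\end{proposition}
\begin{proof}
Here $\sigma_R>0$ and $\Theta=[\theta_-,\theta_+]$, where
$$-1<\theta_-<0,\qquad 1<\theta_+<2,\qquad\gamma:=\theta_+-\theta_-\in(1,2).$$
For $n\ge1$ and $\omega>0$, take the base data
$$\Pi=0,\qquad\sigma_p=\sigma_R\sqrt{1+n^2},\qquad\rho=-\frac n{\sqrt{1+n^2}},\qquad p=rn+\tfrac12\sigma_R^2\omega.$$
By \eqref{varb}, it is enough to find $n$ and $\omega$ with $T(0,2n)<0$.

{\it Step 1: an exact formula.} Since $J_{\theta_\pm}=0$, we have $M_{\theta_\pm}=E_{\theta_\pm}$. With $s=\theta_-$ and $t=\theta_+$, formula \eqref{T} becomes
\begin{equation}\label{Texp}
T=I^{1+\theta_-}E_{\theta_-}\,K_\Lambda\,E_{\theta_+}I^{2-\theta_+},
\end{equation}
where $K_\Lambda=K_\Delta I^{\gamma-2}=K_{\Delta'}I^{\gamma-1}$. Explicitly,
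$$\Lambda(u)=\frac1{\Gamma(\gamma-1)}\int_0^u(u-z)^{\gamma-2}\Delta'(z)\,dz\quad(u>0),$$
and we set $\Lambda=0$ on $(-\infty,0]$. This function is continuous. For $u\ge1$, integration by parts gives
$$\Lambda(u)=-\frac{2-\gamma}{\Gamma(\gamma-1)}\int_0^1(u-z)^{\gamma-3}\Delta(z)\,dz<0.$$
In particular, $\Lambda$ is bounded and integrable.

We have $a(n+y)=\sigma_R^2(1+y^2)$ and $\theta_++\theta_-=1-2r/\sigma_R^2$. It follows that
$$\frac{2p_{\theta_\pm}(n+y)}{a(n+y)}=\frac{\omega-(1\pm\gamma)y}{1+y^2}.$$
Put $g_\pm(y)=(1+y^2)^{-(1\pm\gamma)/2}e^{\omega\arctan y}$. Then \eqref{e} reads
$$e_{\theta_\pm}(n+y,n+u)=2\sigma_R^{-2}\,g_\pm(y)\,g_\mp(-u),\qquad y\le u.$$
For $\theta\in(-1,0)$, define
$$\Phi_{n,\theta}(u)=\int_{-n}^{-u}(n+y)^\theta g_-(y)\,dy\quad(u<n),\qquad\Phi_{n,\theta}(u)=0\quad(u\ge n).$$
Up to positive constant factors, the kernel of $I^{1+\theta_-}E_{\theta_-}$ at $(0,n-u)$ is $\Phi_{n,\theta_-}(u)g_+(u)$, and the kernel of $E_{\theta_+}I^{2-\theta_+}$ at $(n+w,2n)$ is $\Phi_{n,1-\theta_+}(w)g_+(w)$. By \eqref{Texp}, $T(0,2n)$ is therefore a positive multiple of
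\begin{equation}\label{double}
\iint_{\R^2}\frac{\Phi_{n,\theta_-}(u)}{\Phi_{n,\theta_-}(0)}\,\frac{\Phi_{n,1-\theta_+}(w)}{\Phi_{n,1-\theta_+}(0)}\,g_+(u)g_+(w)\Lambda(u+w)\,du\,dw.
\end{equation}

{\it Step 2: the limit $n\to\infty$ for fixed $\omega$.} In this step the constants $c,C>0$ may depend on $\omega$ but not on $n$. The function $g_-(y)$ is comparable to $(1+|y|)^{\gamma-1}$. Hence
$$\Phi_{n,\theta}(0)\ge n^\theta\int_{-n}^0g_-(y)\,dy\ge cn^{\theta+\gamma}\to\infty.$$
If $u\le n-1$, then $(n+y)^\theta\le1$ for $y$ between $0$ and $-u$, and so $|\Phi_{n,\theta}(u)-\Phi_{n,\theta}(0)|\le C(1+|u|)^\gamma$. If $u\ge0$, then $\Phi_{n,\theta}(u)\le\Phi_{n,\theta}(0)$. Thus $\Phi_{n,\theta}(u)/\Phi_{n,\theta}(0)$ tends to $1$ and is at most $C(1+|u|)^\gamma$. The integrand in \eqref{double} is consequently dominated by
$$\frac{C\,|\Lambda(u+w)|}{(1+|u|)(1+|w|)}.$$
This is integrable by the Cauchy--Schwarz inequality, since $\Lambda\in L^1$ and $(1+|u|)^{-1}\in L^2$. So \eqref{double} converges to
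$$S(\omega)=\iint_{\R^2}\frac{e^{\omega(\arctan u+\arctan w)}\,\Lambda(u+w)}{\big((1+u^2)(1+w^2)\big)^{(1+\gamma)/2}}\,du\,dw.$$

{\it Step 3: the choice of $\omega$.} If $u+w<1$, then $\min(u,w)<1$ and $\arctan u+\arctan w\le3\pi/4$. This region contributes at most $Ce^{3\pi\omega/4}$, where $C$ is now independent of $\omega$. On its complement the integrand is negative, and the square $[3,4]^2$ contributes at most $-ce^{2\omega\arctan3}$, with $c>0$ independent of $\omega$. Since $2\arctan3>3\pi/4$, we have $S(\omega)<0$ for large $\omega$. Fix such an $\omega$ and then take $n$ large.
\end{proof}

\head{5.3 Large expenses}

\begin{lemma}\label{largep}
Fix $\sigma_p$, $\rho$ and a measure $\Pi$ without atoms. Let $s\in\R$ and $\psi\in C_c^\infty(0,1)$, and let $T_s^\psi$ be the kernel of $M_sK_\psi M_2$. As $p\to\infty$, the following limits hold pointwise and boundedly. For $0\le x<b\le3$ and $\varphi\in C[0,3]$,
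\begin{equation}\label{lim1}
p\int_x^bm_s(x,u)\varphi(u)\,du\to\varphi(x),\qquad p^2T_s^\psi(x,b)\to\psi(b-x).
\end{equation}
For $0\le x\le1$,
\begin{equation}\label{lim2}
\begin{gathered}
p^2m_2(x,3)\to\delta_2+\bP(3-x),\\
p^3T_s^\psi(x,3)\to\int_0^1\psi(z)\big[\delta_s+\delta_2+2\bP(3-x-z)\big]\,dz.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
All kernels are considered on $\{0\le x\le b\le3\}$. There, \eqref{e} gives $0<e_s(x,b)\le Ce^{-cp(b-x)}$, with $c,C>0$ independent of $p$. So the integral of $e_s$ in either variable is $O(1/p)$. For $x<b$, the substitutions $u=x+z/p$ and $u=b-z/p$ show that the measures $p\,e_s(x,u)\,du$ and $p\,e_s(u,b)\,du$ on $[x,b]$ converge weakly to the unit masses at $x$ and at $b$.

It follows that the kernel of $(E_sJ_s)^jE_s$ is bounded by $(C/p)^{j+1}$ for $j\ge1$, and that the kernel of $p^2E_sJ_sE_s$ tends to $\delta_s+\bP(b-x)$ for $x<b$. By \eqref{series},
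$$M_s=E_s+p^{-2}H_s,$$
where the kernel of $H_s$ converges boundedly to $\delta_s+\bP(b-x)$ for $x<b$. This proves the first limits in \eqref{lim1} and \eqref{lim2}. Next,
$$M_sK_\psi M_2=E_sK_\psi E_2+p^{-2}\big(H_sK_\psi E_2+E_sK_\psi H_2\big)+p^{-4}H_sK_\psi H_2.$$
The kernels of $pE_sK_\psi$, $pK_\psi E_2$ and $p^2E_sK_\psi E_2$ all converge boundedly to $\psi(b-x)$. The last of them is exponentially small when $b-x\ge2$, because $\psi$ is supported in $(0,1)$. The other two limits now follow by dominated convergence.
\end{proof}

\begin{proposition}\label{counter}
Fix $\sigma_p>0$ and $|\rho|<1$. There are simple pairs $\cC\preceq_k\tilde\cC$ with these parameters and with the following properties.

{\rm(i)} If $k=3$ and \eqref{A} fails, there is a pair with $\tilde V_d(1)<V_d(1)$.

{\rm(ii)} If $k=4$, there is a pair with $\tilde V_d(1)>V_d(1)$, and a pair with $\tilde b^*>b^*$.

{\rm(iii)} If $k=4$, there is a pair with $\tilde b^*<b^*$ whenever $\delta<r/2+\sigma_R^2$, and whenever $\sigma_R=0$ and $\delta<2r$.

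{\rm(iv)} If $k\ge5$, there are pairs with either sign of $\tilde b^*-b^*$.
\end{proposition}
\begin{proof}
In each case we determine the sign of a limit in Lemma \ref{var} for large $p$, and then take $\eta$ small. The base measure is $\Pi=0$ unless stated otherwise. By \eqref{T},
$$T=IM_0K_\Delta M_2\quad(k=3),\qquad T=M_{-1}K_{\Delta^{(k-4)}}M_2\quad(k\ge4).$$
By \eqref{Z} and \eqref{lim1}, $Z(x,3)\to1$ and $p\,(Z(0,3)-Z(1,3))\to\delta$.

(i) Here $T(x,3)=\int_x^3T_0^\Delta(y,3)\,dy$. Lemma \ref{largep} gives $p^2T(0,3)\to1$ and $p^3(T(0,3)-T(1,3))\to\delta+\delta_2$. Therefore
$$p^3\Big(T(0,3)\frac{Z(1,3)}{Z(0,3)}-T(1,3)\Big)\to(\delta+\delta_2)-\delta=\delta_2<0,$$
and \eqref{varV} applies with $b=3$ and $x=1$.

(ii) Let $\Pi$ be Lebesgue measure on $(0,3)$, so that $\bP(3-x-z)=x+z$ in \eqref{lim2}. Then
$$p^3\Big(T(0,3)\frac{Z(1,3)}{Z(0,3)}-T(1,3)\Big)\to-2,$$
and the limit in \eqref{varV} is positive. For the second pair, choose $b$ with $\Delta(b)>0$, and use $p^2T(0,b)\to\Delta(b)$ in \eqref{varb}.

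(iii) We have $p^3T(0,3)\to\delta_{-1}+\delta_2=2\delta-r-2\sigma_R^2$, which settles the first case.

In the second case, $r>0$ and $\delta_2<0$. Write $m_2^0$ for the kernel $m_2$ at $p=p^0$. By \eqref{lim2}, we can fix $p^0>0$ so large that the continuous function
$$\varphi(u)=\int_u^3\Delta(w-u)m_2^0(w,3)\,dw$$
has $\varphi(0)<0$. Now take $p=p^0+rn$ and $b=n+3$, and use $\Delta(\cdot-n)$ in place of $\Delta$ in Lemma \ref{var}. Since $a$ is constant and $p-r(n+w)=p^0-rw$, we have $m_2(n+w,n+3)=m_2^0(w,3)$. Hence, by \eqref{lim1},
$$p\,T(0,n+3)=p\int_0^3m_{-1}(0,u)\varphi(u)\,du\to\varphi(0)<0\qquad(n\to\infty).$$

(iv) We have $p^2T(0,b)\to\Delta^{(k-4)}(b)$. This function is nonzero and has integral zero, so it takes both signs on $(0,1)$.
\end{proof}

\head{5.4 The classification}

\begin{theorem}\label{main}
Fix a market with $0\le r<\delta$ and $\sigma_R\ge0$, and let $\cC$ and $\tilde\cC$ range over all companies satisfying \eqref{stand}.

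{\rm(i)} The relation $\cC\preceq_3\tilde\cC$ always implies $V_d\le\tilde V_d$ if and only if \eqref{A} holds.

{\rm(ii)} The relation $\cC\preceq_3\tilde\cC$ always implies $\tilde b^*\le b^*$ if and only if \eqref{B} holds.

{\rm(iii)} The relation $\cC\preceq_4\tilde\cC$ always implies $\tilde b^*\ge b^*$ if \eqref{A} holds, and only if $\delta\ge r/2+\sigma_R^2$. When $r=0$ or $\sigma_R=0$, condition \eqref{A} is necessary and sufficient.

{\rm(iv)} The value $V_d$ is not monotone, in either direction, for $\preceq_k$ with $k\ge4$. The same is true of $b^*$ for $k\ge5$.

\noindent All four statements remain true if only simple pairs are considered.
\end{theorem}
\begin{proof}
The sufficient conditions are Theorems \ref{barrier} and \ref{value}. Necessity in (ii) is Proposition \ref{hedge}. Necessity in (i) and (iii) is given by the corresponding parts of Proposition \ref{counter}. By \eqref{large}, the sign of $\tilde V_d(x)-V_d(x)$ for large $x$ is that of $b^*-\tilde b^*$. So (iv) follows from parts (ii) and (iv) of the same proposition.
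\end{proof}

Two points remain open. We have not decided the kurtosis comparison when $r$ and $\sigma_R$ are both positive and $r/2+\sigma_R^2\le\delta<2r+\sigma_R^2$. Also, the counterexamples for (ii) have $\rho$ close to $-1$, so a weaker condition than \eqref{B} may suffice if the correlation is prescribed. The threshold in (i) is sharp for every fixed $\sigma_p$ and $\rho$.

\end{document}
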